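# An Isoperimetric Principle for Infinite Horizon Optimal Consumption: Ranking Multi-Factor Markets under Epstein-Zin Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare the optimal consumption of an infinitely lived Epstein-Zin investor, with $\theta\in(0,1]$, across smooth non-degenerate diffusion markets of different dimensions. Distributions are taken under the stationary law of the state variable after the usual preference-dependent change of drift. One market may have any number of factors, irreversible dynamics and state-dependent correlations. The other is a scalar benchmark with constant correlation and monotone myopic consumption, subject to solvability and integrability conditions. Suppose that the first market has less risky myopic consumption, satisfies the isoperimetric inequality defined by the benchmark, and obeys a one-sided bound on correlations. Then its optimal consumption ratio dominates that of the benchmark for every utility function with relative risk aversion at least $2/\nu$, where $\nu$ is the exponent in the benchmark's Hamilton-Jacobi-Bellman equation. This threshold cannot be lowered. When the correlation bound is an equality, the isoperimetric inequality is also necessary for the ranking to hold across interest rate specifications. For benchmarks whose myopic consumption is uniformly positive, integrable and has positive slope, equality forces the market to reduce to the benchmark. Applications include dimension-free bounds on consumption and intertemporal hedging.

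**Keywords:** optimal consumption, Epstein-Zin preferences, stochastic investment opportunities, stochastic dominance, isoperimetric inequality, symmetrisation

## 1 Introduction

Epstein-Zin utility describes an investor by her risk aversion $\gamma$ and her elasticity of intertemporal substitution (EIS) $1/\delta$. We consider the regime $\theta:=\frac{1-\gamma}{1-\delta}\in(0,1]$, which includes time-additive power utility. Bayraktar and Lawless [4] solve the infinite-horizon problem in this regime for a scalar state variable with constant correlation. The optimal consumption-wealth ratio is $g^{-\nu}$, where $\nu>0$ is explicit and $g$ minimises an energy functional that is non-convex when $\nu<1$. They then calibrate a Gaussian and a fat-tailed model to the same mean, variance and initial decay of autocorrelation, and find numerically that the two consumption policies differ substantially.

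This experiment raises two questions. Which features of the law of investment opportunities rank optimal consumption? And what does a scalar model say about a market with many factors, where the variational formulation is generally unavailable?

We answer both with one comparison theorem. It compares a market of any dimension with a scalar benchmark through three features:

- *risk*, measured by the stationary distribution of the myopic consumption ratio;
- *persistence*, measured by the isoperimetric profile of the state variable;
- *hedgeability*, measured by the correlations between state and return shocks.

If the market is ranked above the benchmark in all three, then $U(l^*)$ dominates $U(l^\sharp)$ in second order. Here $l^*$ and $l^\sharp$ are the two optimal consumption ratios, and $U$ is the power utility with risk aversion $2/\nu$. For $\gamma>1$ welfare increases with the consumption ratio. A scalar model of the kind solved in [4], with monotone myopic consumption and a concave symmetric profile, is therefore the exact worst case, in this order, among markets of every dimension that are ranked above it.

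The hypotheses and the conclusion are tight. With matching correlations, any failure of the isoperimetric inequality reverses the ranking for suitable interest rates. The conclusion also fails for every risk aversion below $2/\nu$. In particular, the comparison of the means of $g$, which is the usual outcome of symmetrisation, fails precisely in the non-convex regime $\nu<1$.

The proof has two steps. We first rearrange a solution of a semilinear equation on a bounded domain and obtain a differential inequality in one variable. We then compare the rearrangement with the benchmark by a Picone identity, which singles out the power $g^{2-\nu}$.

The comparison concerns distributions, and is not state by state. As in [4], the stationary law is that of the state variable with a distorted drift. This law does not depend on the EIS, and it is the physical law when state risk carries no premium. Remark 6.1 gives a version under the physical law for $\gamma>1$, which we do not claim to be sharp.

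Section 2 discusses related work and Section 3 sets up the model. Section 4 states the results and Section 5 gives examples. Section 6 presents the symmetrisation argument and Section 7 concludes. The remaining proofs are in the Appendix.

## 2 Literature Review

For power utility, infinite-horizon consumption in incomplete factor markets is studied by Hata and Sheu [16], Guasoni and Wang [13], and Gutekunst, Herdegen and Hobson [14]. The variational method is due to Guasoni, Lawless and Tai [11]. For Epstein-Zin utility, Herdegen, Hobson and Jerome [17] construct the utility process and solve the problem with constant coefficients. Bayraktar and Lawless [4] and Tai [23] treat a scalar state variable. The bounds in [13, 14] are pointwise and come from sub- and supersolutions on the given state space, so they do not compare markets with different state spaces.

Comparative statics in risk go back to Rothschild and Stiglitz [21]. Flynn, Schmidt and Toda [10] sign the response of consumption to shocks to continuation utility, and Stanca [22] studies aversion to persistent consumption risk under recursive preferences. Kardaras and Robertson [19] find the worst-case growth rate among models with given covariation and stationary density. We know of no earlier use of isoperimetry to rank consumption-investment problems.

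The level-set method is due to Talenti [24]. Versions with zero-order terms appear in [1, 25], with Gaussian weights in [6], with incompressible drifts in [18], and for non-linear equations in [7, 15]. Our Lemma 6.1 follows this method. For $\nu=1$ the equation is linear and our inequality is a weighted form of the classical concentration comparison. The Picone-type test functions are those used by Brezis and Oswald [9] to prove uniqueness. The link between isoperimetry and the autocorrelation of sets, which underlies our converse, is due to Borell [8] and Ledoux [20].

The paper makes three contributions.

1. It ranks optimal consumption across incomplete markets of different dimensions, with no reversibility assumption and no sign condition on myopic consumption.
2. It proves a concentration comparison for $g^{2-\nu}$, valid for every $\nu>0$, and shows that this power is optimal.
3. It shows, for matching correlations, that isoperimetry is the exact notion of persistence for this ranking, and it identifies the case of equality for strictly monotone benchmarks with uniformly positive, integrable myopic consumption.

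## 3 Model

### 3.1 Market

The state variable $Y$ takes values in an open connected set $E\subseteq\mathbb R^d$. The safe rate is $r(Y)$, and $R$ is the vector of cumulative excess returns on $n$ risky assets. The pair $(R,Y)$ is a continuous semimartingale with drift $(\mu(Y),b(Y))$ and covariations
$$d\langle R\rangle_t=\Sigma(Y_t)\,dt,\qquad d\langle R,Y\rangle_t=\Upsilon(Y_t)\,dt,\qquad d\langle Y\rangle_t=A(Y_t)\,dt .$$
The filtration satisfies the usual conditions and $\mathcal F_0$ is trivial.

### 3.2 Consumption-Investment Problem

A policy consists of portfolio weights $\pi$ and a consumption-wealth ratio $l\ge0$. It is admissible if it is progressively measurable and $|\pi^\top\mu|+\pi^\top\Sigma\pi+l$ is locally integrable in time. Wealth and consumption are given by
$$dX_t/X_t=(r-l_t)\,dt+\pi_t^\top dR_t,\qquad X_0=x>0,\qquad c_t=l_tX_t .$$
As in [4], the discount rate is absorbed into $r$.

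**Standing Assumption.** $\gamma,\delta\in(0,\infty)\setminus\{1\}$ and $\theta\in(0,1]$. We write $p:=\delta\theta>0$.

Let $\Theta(c,j):=\theta c^{1-\delta}j^{1-1/\theta}$ for $j\in[0,\infty]$, with $\Theta:=c^{1-\delta}$ when $c^{1-\delta}\in\{0,\infty\}$. This function is non-increasing in $j$ and non-decreasing in $c^{1-\delta}$. The utility of $c$ is $V^c=J^c/(1-\gamma)$, where $J^c$ is the smallest adapted càdlàg $[0,\infty]$-valued process satisfying
$$J_\sigma\ge\mathbb E\Big[J_\tau+\int_\sigma^\tau\Theta(c_t,J_t)\,dt\ \Big|\ \mathcal F_\sigma\Big]\quad\text{for all bounded stopping times }\sigma\le\tau. \tag{3.1}$$
For $\theta<1$ this process exists for every $c$, and $V^c$ is the generalised utility process of [17, Section 6, in particular Theorem 6.5] used in [4]. For $\theta=1$ it is $J_t^c=\mathbb E[\int_t^\infty c_s^{1-\gamma}ds\mid\mathcal F_t]$. The value function $\hat V(x,y)$ is the supremum of $V^c_0$ over admissible policies.

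### 3.3 Assumptions and Notation

**Assumption 3.1** (Regularity). The coefficients $r,\mu,b,\Sigma,\Upsilon,A$ are smooth on $E$, and $\Sigma$ and $A$ are positive definite. For each $Y_0=y\in E$ the process $(R,Y)$ exists for all time.

Define the myopic consumption ratio $\kappa$, the distorted drift $\tilde b$ and the matrix $Q$ by
$$\kappa:=\Big(1-\frac1\delta\Big)\Big(r+\frac{\mu^\top\Sigma^{-1}\mu}{2\gamma}\Big),\qquad \tilde b:=b-\Big(1-\frac1\gamma\Big)\Upsilon^\top\Sigma^{-1}\mu,\qquad Q:=A-\Big(1-\frac1\gamma\Big)\Upsilon^\top\Sigma^{-1}\Upsilon .$$
Since $0\le\Upsilon^\top\Sigma^{-1}\Upsilon\le A$, we have $\min(1,1/\gamma)A\le Q\le\max(1,1/\gamma)A$. Set
$$Lf:=\tfrac12\operatorname{tr}(AD^2f)+\tilde b\cdot\nabla f,\qquad\Gamma(f):=\nabla f^\top A\nabla f .$$

**Assumption 3.2** (Stationarity). The diffusion with generator $L$ is positive recurrent. Its invariant density, which is smooth and positive, is denoted by $\eta$.

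We write $\eta(B):=\int_B\eta$ and $\langle f\rangle:=\int_Ef\eta$, and $q_f$ for the quantile function of $f$ under $\eta$. For two functions, possibly defined on different markets, second-order dominance is
$$f\succeq\tilde f\quad:\Longleftrightarrow\quad\int_0^sq_f\ge\int_0^sq_{\tilde f}>-\infty\quad\text{for all }s\in(0,1).$$
It implies that every increasing concave function has at least as large a mean at $f$ as at $\tilde f$, whenever the means are defined.

For a smooth open set $B\Subset E$ with unit normal $\mathbf n$, the *perimeter* is
$$\operatorname{Per}(B):=\int_{\partial B}\sqrt{\mathbf n^\top A\,\mathbf n}\;\eta\,d\mathcal H^{d-1}.$$
It measures how quickly the stationary diffusion crosses $\partial B$, so a set with small perimeter is a persistent regime. Finally, $U_\alpha(x):=x^{1-\alpha}/(1-\alpha)$ for $\alpha\neq1$, and $U_1:=\log$.

The Hamilton-Jacobi-Bellman (HJB) equation is
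$$\mathcal H(u):=Lu+\tfrac12\nabla u^\top Q\nabla u+p\,(e^{-u/p}-\kappa)=0. \tag{3.2}$$
A *supersolution* is a $C^2$ function with $\mathcal H(u)\le0$. The verification theorems of [4, 23] concern $d=1$, so we prove the following auxiliary result in the Appendix.

**Proposition 3.1.** *Let Assumption 3.1 hold and let (3.2) have a supersolution on $E$. Then it has a smallest one, $u$, which is a smooth solution. Moreover, $\hat V(x,y)=\frac{x^{1-\gamma}}{1-\gamma}e^{u(y)}$, and the policy*
$$l^*=e^{-u/p},\qquad\pi^*=\tfrac1\gamma\Sigma^{-1}\mu+\pi^H,\qquad\pi^H:=\tfrac1\gamma\Sigma^{-1}\Upsilon\nabla u$$
*is optimal.*

Thus $\hat V=\frac{x^{1-\gamma}}{1-\gamma}(l^*)^{-p}$, so welfare increases with $l^*$ if $\gamma>1$ and decreases with it if $\gamma<1$. If $\inf\kappa>0$, the constant $-p\log\inf\kappa$ is a supersolution, and hence $l^*\ge\inf\kappa$.

### 3.4 Scalar Benchmark

Consider a market with $d=1$ that satisfies Assumptions 3.1 and 3.2 and has constant squared correlation $\rho^2\in[0,1]$, meaning $\Upsilon^\top\Sigma^{-1}\Upsilon=\rho^2A$. Its data carry the superscript $\sharp$. As in [4], put
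$$m:=\frac{\gamma}{\gamma+(1-\gamma)\rho^2},\qquad\nu:=\frac m{\delta\theta},\qquad U:=U_{2/\nu}.$$

**Definition 3.1.** Such a market is a *benchmark* if

1. $\kappa^\sharp$ is non-decreasing and has integrable negative part;
2. its HJB equation has a supersolution, and its optimal consumption ratio $l^\sharp$ is such that $U(l^\sharp)$ has integrable negative part.

Under the assumption $\inf\kappa^\sharp>0$ made in [4], only the monotonicity needs to be checked. Any smooth generator $L^\sharp$ of a positive recurrent scalar diffusion, any smooth $\kappa^\sharp$ and any $\rho^2$ arise from a market: take $\mu=0$ and $r=\kappa^\sharp/(1-1/\delta)$.

Let $F$ be the distribution function of $\eta^\sharp$. The *profile* of the benchmark and the quantile function of $\kappa^\sharp$ are
$$\mathcal I:=\big(\sqrt{A^\sharp}\,\eta^\sharp\big)\circ F^{-1},\qquad k:=\kappa^\sharp\circ F^{-1}\qquad\text{on }(0,1).$$

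**Definition 3.2.** A market satisfying Assumptions 3.1 and 3.2 *lies above* the benchmark if:

- **(C1)** $\kappa\succeq\kappa^\sharp$;
- **(C2)** $\operatorname{Per}(B)\ge\mathcal I(\eta(B))$ for every non-empty smooth open $B\Subset E$;
- **(C3)** $(\gamma-1)\big(\Upsilon^\top\Sigma^{-1}\Upsilon-\rho^2A\big)\ge0$ on $E$.

For $\gamma>1$, condition (C3) says that at least a fraction $\rho^2$ of the variance of every state shock can be hedged. It always holds with $\rho^2=0$ if $\gamma>1$, and with $\rho^2=1$ if $\gamma<1$.

## 4 Main result

**Theorem 4.1** (Comparison). *Let a market lie above a benchmark. Then its HJB equation has a supersolution, so its value is finite and attained, and*
$$U(l^*)\succeq U(l^\sharp). \tag{4.1}$$
*In particular, $\inf l^*\ge\inf l^\sharp$, and $\langle\mathcal U(l^*)\rangle\ge\langle\mathcal U(l^\sharp)\rangle^\sharp$ for every $\mathcal U\in C^2(0,\infty)$ with $\mathcal U'>0$ and $-x\,\mathcal U''(x)/\mathcal U'(x)\ge2/\nu$ for which the means are defined.*

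**Remark 4.1.** Suppose that $\mathcal I$ is concave and $\mathcal I(s)=\mathcal I(1-s)$. Then $\mathcal I$ is subadditive, so $\mathcal I(s'-s)=\mathcal I(s+1-s')\le\mathcal I(s)+\mathcal I(s')$ for $s<s'$. This is (C2) for intervals in the benchmark, and subadditivity extends it to finite unions. Hence the benchmark lies above itself, and (4.1) is attained for all quantiles simultaneously.

Equality occurs only if a single factor, with the dynamics of the benchmark, drives both myopic and optimal consumption.

**Theorem 4.2** (Equality). *In Theorem 4.1, assume also that $\inf\kappa^\sharp>0$, $(\kappa^\sharp)'>0$ and $\langle\kappa^\sharp\rangle^\sharp<\infty$. Suppose that $\langle U(l^*)\rangle$ and $\langle U(l^\sharp)\rangle^\sharp$ are finite and equal. Then there are an open set $E'\subseteq E$ of full measure and a smooth map $T:E'\to E^\sharp$ such that, on $E'$,*
$$\kappa=\kappa^\sharp\circ T,\qquad l^*=l^\sharp\circ T,\qquad L(f\circ T)=(L^\sharp f)\circ T\quad\text{for all }f\in C^2(E^\sharp).$$

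Changing the interest rate changes $\kappa$ arbitrarily and leaves $L$, $\eta$ and $Q$ unchanged. This allows a converse.

**Theorem 4.3** (Necessity and sharpness).

*(i) Fix all coefficients of a market satisfying Assumptions 3.1 and 3.2 and of a benchmark, except their interest rates, and assume $\Upsilon^\top\Sigma^{-1}\Upsilon=\rho^2A$. Then (C2) holds if and only if $\langle U(l^*)\rangle\ge\langle U(l^\sharp)\rangle^\sharp$ whenever the interest rates make $\kappa$ and $\kappa^\sharp$ smooth, bounded, uniformly positive and equally distributed, with $\kappa^\sharp$ non-decreasing.*

*(ii) For all $\gamma,\delta$ in the Standing Assumption, all $\rho^2\in[0,1]$ and all $\alpha<2/\nu$, there are a benchmark and a scalar market above it with $\langle U_\alpha(l^*)\rangle<\langle U_\alpha(l^\sharp)\rangle^\sharp$.*

Condition (C2) does not involve $\delta$. If the ranking in (i) holds for one EIS, it therefore holds for every EIS in our regime with the same $\gamma$, and in the stronger form (4.1).

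The benchmark also controls intertemporal hedging. Write $M(f):=U^{-1}\langle U(f)\rangle$ for the power mean of order $1-2/\nu$, taken in the market on which $f$ is defined.

**Corollary 4.1.** *In Theorem 4.1, if $\inf\kappa>0$ and $\langle\kappa\rangle<\infty$, then*
$$M(l^\sharp)\le M(l^*)\le\langle l^*\rangle\le\langle\kappa\rangle-\frac{\gamma}{2\delta\theta}\big\langle(\pi^H)^\top\Sigma\,\pi^H\big\rangle .$$

### 4.1 The Hamilton-Jacobi-Bellman equation

Condition (C3) is equivalent to $Q\le A/m$. Under the power transformation $u=m\log g$ of Zariphopoulou [26], it gives
$$\mathcal H(m\log g)\le\frac pg\big(\nu Lg-\kappa g+g^{1-\nu}\big), \tag{4.2}$$
with equality when $Q=A/m$. In the benchmark, therefore, $l^\sharp=(g^\sharp)^{-\nu}$, where $g^\sharp$ solves the Euler-Lagrange equation of [4].

In the variable $s=F(y)$, the generator $L^\sharp$ becomes $f\mapsto\frac12(\mathcal I^2f')'$. Setting $h:=g^\sharp\circ F^{-1}$ and $w:=\frac\nu2\mathcal I^2$, we obtain
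$$(wh')'=kh-h^{1-\nu}\ \text{ on }(0,1),\qquad\int_0^{1/2}\frac{ds}w=\int_{1/2}^1\frac{ds}w=\infty. \tag{4.3}$$
The integrals diverge because the benchmark is recurrent. For given $\nu$, the scalar problem thus depends on the market only through $k$ and $\mathcal I$.

Let $G(x):=x^{2-\nu}/(2-\nu)$, with $G:=\log$ if $\nu=2$. Then
$$U(x^{-\nu})=-\nu G(x). \tag{4.4}$$
Hence (4.1) is a concentration comparison for $G(g)$, the non-linear term of the energy in [4]. The mean of $g$ itself corresponds to $\alpha=1+1/\nu$, which is below $2/\nu$ exactly when $\nu<1$.

## 5 Examples

### 5.1 Gaussian benchmark

Let $E=\mathbb R^d$. Suppose that, for a positive definite matrix $C$ and a constant $K>0$,
$$-D^2\log\eta\ge C^{-1},\qquad A\ge2KC. \tag{5.1}$$
Let $\mathcal N$ be the standard normal distribution function. By the Bakry-Ledoux inequality [3], a probability density with $-D^2\log\eta\ge\mathrm{Id}$ gives every smooth set of mass $s$ a weighted Euclidean perimeter of at least $\mathcal N'(\mathcal N^{-1}(s))$. After the change of variables $y\mapsto C^{-1/2}y$, condition (C2) therefore holds with $\mathcal I=\sqrt{2K}\,\mathcal N'\circ\mathcal N^{-1}$. This is the profile of the Ornstein-Uhlenbeck generator $L^\sharp f=K(f''-yf')$.

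Condition (5.1) covers every multi-factor Kim-Omberg model with non-degenerate state noise and a stable distorted drift, reversible or not. In that case $C$ is the stationary covariance, and one may take $K=\min_\xi\xi^\top A\xi/(2\xi^\top C\xi)$. This is the slowest initial decay rate of autocorrelation among linear combinations of the distorted factors.

**Proposition 5.1.** *Let Assumptions 3.1 and 3.2, (5.1) and (C3) hold.*

*(i) If $\nu\le1$ and $\inf\kappa>0$, then $M(l^*)\ge M(\kappa+K)-K$. If also $\langle\kappa\rangle<\infty$, then*
$$\big\langle(\pi^H)^\top\Sigma\,\pi^H\big\rangle\le\frac{2\delta\theta}\gamma\Big(\langle\kappa+K\rangle-M(\kappa+K)\Big).$$

*(ii) If $\kappa$ dominates in second order a normal law with mean $\bar\kappa$ and variance $\varsigma^2\in(0,\nu K\bar\kappa)$, then the value is finite and attained.*

Neither statement involves the number of factors or assets. Part (i) applies with $\rho=0$ whenever $\gamma\ge2$. Part (ii) allows $\kappa$ to be unbounded below.

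### 5.2 Fat-Tailed Excess Returns

In the fat-tailed model of [4], the volatility of the state grows like $y^2$ and $\eta$ decays like $|y|^{-1-\iota}$ for some $\iota>0$. Its profile is therefore of order $s^{1-1/\iota}$ as $s\to0$. The Gaussian profile has the smaller order $s\sqrt{\log(1/s)}$. Extreme quantiles are thus *less* persistent in the fat-tailed model, although the two models are calibrated to the same initial decay of autocorrelation. The numerical comparison in [4] changes both risk and persistence.

Theorem 4.1 separates the two effects. Consider benchmarks with the same correlation and with concave symmetric profiles. For a fixed profile, a mean-preserving spread of myopic consumption lowers optimal consumption in the order (4.1). For a fixed distribution of myopic consumption, a larger profile raises it.

## 6 Symmetrisation

This section uses only the following facts.

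- The operator $L$ has second-order part $\frac12\operatorname{tr}(AD^2)$ and a smooth drift, and $\kappa$ is smooth.
- The smooth positive probability density $\eta$ satisfies $\langle L\varphi\rangle=0$ for $\varphi\in C_c^\infty(E)$.
- Conditions (C1) and (C2) hold, with $k$ non-decreasing and $k^-$ integrable.
- The exponent $\nu$ is positive, and $h$ is a positive solution of (4.3) with $G(h)^+$ integrable.

For $g\ge0$ let $\omega(t):=\eta(g>t)$, and let $g^*(s):=\inf\{t\ge0:\omega(t)\le s\}$ be the decreasing rearrangement. Then $g^*(s)>t$ if and only if $s<\omega(t)$.

Let $D\Subset E$ be a domain. We call $g\in C^\infty(D)\cap C(\bar D)$ a *Dirichlet subsolution* if
$$g>0\ \text{ and }\ -\nu Lg+\kappa g\le g^{1-\nu}\ \text{ in }D,\qquad g=0\text{ on }\partial D.$$
Extend $g$ by zero and put $v:=g^*$ and $s_0:=\eta(D)<1$. Then $v$ is bounded and positive on $(0,s_0)$, and $v(s_0-)=0$. Define
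$$P(s):=\int_0^s\big(v^{1-\nu}-kv\big),\qquad0\le s<s_0 .$$

**Lemma 6.1.** *For a Dirichlet subsolution, $v$ is locally Lipschitz on $(0,s_0)$ and $0\le-wv'\le P$ almost everywhere.*

The next lemma is the central step.

**Lemma 6.2.** *For a Dirichlet subsolution and $s<s_0$, the function $G(h)$ is integrable on $(0,s)$ and $\int_0^sG(v)\le\int_0^sG(h)$.*

**Proposition 6.1.** *There is a smooth positive solution $\bar g$ of $\nu L\bar g-\kappa\bar g+\bar g^{1-\nu}=0$ on $E$ such that*
$$\int_0^sG(\bar g^*)\le\int_0^sG(h)\qquad\text{for all }s\in(0,1). \tag{6.1}$$
*It is the increasing limit, in $C^2_{\rm loc}$, of Dirichlet subsolutions $g_n$. If $\inf\kappa>0$, it is bounded.*

*Proof of Theorem 4.1.* By (4.2), $m\log\bar g$ is a supersolution of (3.2). Proposition 3.1 applies and gives $u\le m\log\bar g$, that is, $l^*\ge\bar g^{-\nu}$. By (4.4) and (6.1),
$$\int_0^sq_{U(l^*)}\ge-\nu\int_0^sG(\bar g^*)\ge\int_0^sU(h^{-\nu})\ge\int_0^sq_{U(l^\sharp)}.$$
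The last inequality holds because $h^{-\nu}$ has the law of $l^\sharp$, and the integral of a function over a set of mass $s$ is at least the integral of its lowest quantiles. This proves (4.1). Dividing by $s$ and letting $s\to0$ compares the infima. The last assertion follows because $\mathcal U\circ U^{-1}$ is increasing and concave. ∎

**Remark 6.1** (Physical probability). Let $\gamma>1$, $\tau\in(0,1)$ and $\Upsilon^\top\Sigma^{-1}\Upsilon\le\bar\rho^2A$. Use $|\mu+z|^2\ge\tau|\mu|^2-\frac\tau{1-\tau}|z|^2$ in the norm of $\Sigma^{-1}$, with $z=\Upsilon\nabla u$. This shows that (4.2) holds with $L$ replaced by the physical generator of $Y$, and with $\kappa,m,\nu$ replaced by
$$\kappa_\tau=\Big(1-\frac1\delta\Big)\Big(r+\tau\frac{\mu^\top\Sigma^{-1}\mu}{2\gamma}\Big),\qquad\frac1{m_\tau}=1+\Big(1-\frac1\gamma\Big)\frac{\tau\bar\rho^2}{1-\tau},\qquad\nu_\tau=\frac{m_\tau}p .$$
Suppose that the facts listed at the start of this section hold for these data and a physical stationary density. The same proof then gives $U_{2/\nu_\tau}(l^*)\succeq U_{2/\nu_\tau}(h^{-\nu_\tau})$ under that density, without Assumption 3.2.

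## 7 Conclusion

For $\theta\in(0,1]$, the solution of a scalar consumption problem bounds the distribution of optimal consumption in every market that lies above it, whatever the number of factors. The relevant data are the distribution of myopic consumption, the isoperimetric profile and a bound on correlations. With matching correlations the isoperimetric condition is necessary, and the risk aversion threshold $2/\nu$ is optimal. The regimes $\theta<0$ and $\theta>1$, and a sharp comparison under the physical law when state risk is priced, are not treated here.

## A Proofs

Fix smooth bounded domains $E_n\Subset E_{n+1}$ with union $E$, and let $\tau_n$ be the exit time from $E_n$.

### A.1 The comparison theorem

*Proof of Lemma 6.1.*

*Step 1 (Energy between two levels).* Let $\chi$ be smooth, non-decreasing and zero near $0$. The function $\int_0^g\chi$ belongs to $C_c^\infty(D)$, so $\langle\chi(g)Lg+\frac12\chi'(g)\Gamma(g)\rangle=0$. Hence
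$$\tfrac\nu2\langle\chi'(g)\Gamma(g)\rangle+\langle\kappa g\chi(g)\rangle\le\langle g^{1-\nu}\chi(g)\rangle. \tag{A.1}$$
By (C1), $\int_{\{g>t\}}\kappa\eta\ge\int_0^{\omega(t)}q_\kappa\ge\int_0^{\omega(t)}k$. Integrating against the positive measure $d(t\chi(t))$ gives
$$\langle\kappa g\chi(g)\rangle\ge\int_0^1kv\chi(v). \tag{A.2}$$
By Fubini's theorem, $\frac\nu2\langle\chi'(g)\Gamma(g)\rangle\le\int_0^\infty\chi'(t)P(\omega(t))\,dt$. Letting $\chi'$ increase to an indicator, we obtain for $0<t_1<t_2$
$$\frac\nu2\int_{\{t_1<g<t_2\}}\Gamma(g)\,\eta\le\int_{t_1}^{t_2}P(\omega(t))\,dt. \tag{A.3}$$

*Step 2 ($P\ge0$).* By (A.3), $P(\omega(t))\ge0$ for almost every $t>0$. Taking one-sided limits gives $P(\omega(t))\ge0$ and $P(\omega(t-))\ge0$ for every $t>0$. Any $s\in(0,s_0)$ lies in $[\omega(t),\omega(t-)]$ with $t=v(s)$. Inside this interval $P'=t^{1-\nu}-kt$ is non-increasing. So $P$ is concave there, and $P(s)\ge0$.

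*Step 3 (Isoperimetry).* By Sard's theorem, $\{g>t\}$ is a smooth relatively compact set for almost every $t\in(0,\max g)$. The coarea formula and (C2) give, for Borel $\psi\ge0$,
$$\big\langle\psi(g)\sqrt{\Gamma(g)}\,\big\rangle\ge\int_0^{\max g}\psi(t)\,\mathcal I(\omega(t))\,dt. \tag{A.4}$$
Let $0<s<s'<s_0$ with $t_1:=v(s')<t_2:=v(s)$. Then $\omega(t)\in[s,s']$ for $t\in(t_1,t_2)$, and $\eta(t_1<g<t_2)\le s'-s$. By (A.4), the Cauchy-Schwarz inequality and (A.3),
$$(t_2-t_1)^2\min_{[s,s']}\mathcal I^2\le(s'-s)\,\frac2\nu\,(t_2-t_1)\max_{[s,s']}P .$$
Thus $0\le v(s)-v(s')\le(s'-s)\max_{[s,s']}P/\min_{[s,s']}w$. By Step 2 this also holds when $v(s)=v(s')$. The lemma follows. ∎

*Proof of Lemma 6.2.*

*Step 1 (Picone identity).* Put $\varpi:=wh'/h$. By (4.3),
$$\varpi'=k-h^{-\nu}-\varpi^2/w. \tag{A.5}$$
The function $Z:=vP+\varpi v^2$ is locally Lipschitz on $(0,s_0)$, and almost everywhere
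$$Z'=v'(P+wv')-w\Big(v'-\frac{\varpi v}w\Big)^2+v^2(v^{-\nu}-h^{-\nu}).$$
The first term is non-positive by Lemma 6.1. For $x,z>0$ define
$$\Psi(x,z):=x^2(z^{-\nu}-x^{-\nu})-\nu\big(G(x)-G(z)\big).$$
We have $\Psi(z,z)=0$ and $\partial_x\Psi=2x(z^{-\nu}-x^{-\nu})$. Hence $\Psi\ge0$, with equality only for $x=z$, and
$$Z'\le-\nu\big(G(v)-G(h)\big)-\Psi(v,h). \tag{A.6}$$
The inequality $P\ge-wv'$ also gives
$$-Z\le wv^2\,\big(\log(v/h)\big)'. \tag{A.7}$$

*Step 2 (The endpoint $0$).* We claim that $\liminf_{s\to0}\varpi\le0$. Otherwise $\varpi\ge\varepsilon>0$ on some interval $(0,s_1]$, where (A.5) gives
$$(1/\varpi)'\ge1/w-k^+/\varepsilon^2. \tag{A.8}$$
Near $0$ the function $k^+$ is bounded and $1/w$ is not integrable. Integration yields $1/\varpi(s_1)=\infty$, which is absurd. Since $v$ is bounded and $P(0)=0$, the claim implies $\liminf_{s\to0}Z\le0$.

Integrate (A.6) over $(\varepsilon_j,s)$, where $\varepsilon_j\to0$ realises this lower limit. As $G(v)$ is bounded on $(0,s)$ and $G(h)^+$ is integrable, we find that $G(h)$ is integrable on $(0,s)$ and
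$$\nu W(s)\le-Z(s),\qquad W(s):=\int_0^s\big(G(v)-G(h)\big).$$

*Step 3 (Conclusion).* Suppose that $\{W>0\}\subseteq(0,s_0)$ has a component $(s_1,s_2)$. By Step 2 and (A.7), $v/h$ is increasing on it. Since $W(s_1)=0$, there are points arbitrarily close to $s_1$ where $W'>0$, that is, where $v>h$. Hence $v/h>1$ throughout $(s_1,s_2)$. Then $W$ increases there, which forces $s_2=s_0$. This contradicts $v(s_0-)=0<h(s_0)$. ∎

The next lemma holds for every equation of the form (3.2) with smooth coefficients, $A>0$, $Q\ge0$ and $p>0$.

**Lemma A.1.** *Suppose that (3.2) has a supersolution in $C^2(\bar E_n)$ for each $n$. Then it has smooth solutions $u_n$ on $E_n$ that tend to $-\infty$ at $\partial E_n$ and lie below every supersolution in $C^2(\bar E_n)$. In particular, $u_n\le u_{n+1}$. If $(u_n)$ is locally bounded above, it converges in $C^2_{\rm loc}$ to a smooth solution that lies below every supersolution on $E$.*

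*Proof.* We use three facts.

- A subsolution minus a supersolution has no positive interior maximum. At such a point the gradients agree and the Hessians are ordered, while $u\mapsto e^{-u/p}$ is strictly decreasing.
- Between an ordered sub- and supersolution of the Dirichlet problem there is a solution, because the equation grows at most quadratically in the gradient [2].
- Locally bounded families of solutions are precompact in $C^2_{\rm loc}$, by the interior estimates for equations with quadratic growth [27, Chapter 4] and Schauder theory.

For large $j$ the constant $-j$ is a subsolution on $\bar E_n$ and lies below the given supersolution. So there is a solution $u_{n,j}$ with boundary value $-j$. By comparison, it decreases in $j$ and eventually lies below any fixed supersolution in $C^2(\bar E_n)$.

On a ball $B(y_0,\varrho)\Subset E_n$ put $\xi:=\varrho^2-|y-y_0|^2$. Then $L\log\xi\ge-C_1\xi^{-2}$ for some $C_1$. Hence $2p\log\xi-C_2$ is a subsolution for large $C_2$, and it bounds every $u_{n,j}$ from below. Therefore $u_n:=\lim_ju_{n,j}$ has the stated properties. The last assertion follows from precompactness. ∎

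*Proof of Proposition 6.1.* Let $\lambda$ and $\phi>0$ be the principal Dirichlet eigenvalue and eigenfunction of $-\nu L+\kappa$ on $E_{n+1}$. If $\lambda\le0$, then $t\phi$ is a Dirichlet subsolution for every $t>0$. Letting $t\to\infty$ in Lemma 6.2 gives $sG(\infty)\le\int_0^sG(h)$. This is false, because the integral is finite and $G(h)<G(\infty)$.

So $\lambda>0$, and for large $t$ we have $(-\nu L+\kappa)(t\phi)\ge(t\phi)^{1-\nu}$ on $\bar E_n$. Apply Lemma A.1 with $Q=A$ and $p=1/\nu$. The functions $g_n:=e^{u_n}$ increase, vanish on $\partial E_n$, and solve
$$\nu Lg_n+(g_n^{-\nu}-\kappa)g_n=0.$$
The coefficient $g_n^{-\nu}-\kappa$ is locally bounded, uniformly in large $n$. By Harnack's inequality, either $g_n\to\infty$ everywhere or $(g_n)$ is locally bounded. Lemma 6.2 excludes the first case as above.

Let $\bar g$ be the limit. Then $g_n^*\uparrow\bar g^*$, and (6.1) follows by monotone convergence. If $\inf\kappa>0$, comparison with a constant gives $\bar g\le(\inf\kappa)^{-1/\nu}$. ∎

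### A.2 The case of equality

*Proof of Theorem 4.2.* By (C1), $\inf\kappa>0$, so $g:=\bar g$ is bounded. We know that $l^*\ge g^{-\nu}$ and $\langle U(g^{-\nu})\rangle\ge\langle U(l^\sharp)\rangle^\sharp$. The assumed equality forces $l^*=g^{-\nu}$ and $\int_0^1G(v)=\int_0^1G(h)$, where $v:=g^*$.

*Step 1 ($v=h$).* Pass to the limit in the integrated form of Lemma 6.1 for $g_n$. This shows that $v$ is locally Lipschitz on $(0,1)$ with $0\le-wv'\le P$. Hence (A.6) holds on $(0,1)$, and $\liminf_{s\to0}Z\le0$ as before.

If $\varpi\le-\varepsilon<0$ near $1$, then (A.8) holds there. Since $k$ is integrable and $1/w$ is not, we would get $1/\varpi\to+\infty$, which is absurd. As $Z\ge\varpi v^2$, it follows that $\limsup_{s\to1}Z\ge0$. Integrating (A.6) gives $\int_0^1\Psi(v,h)\le0$, so $v=h$.

*Step 2 (The factor).* The function $wh'+P$ is constant by (4.3), and it lies between $0$ and $P$. Since $P(0)=0$, we have $P=-wh'\ge0$. At an interior zero of $P$ we would have $h'=0$ and $P''=-k'h<0$, which is impossible at a minimum. Thus $h'<0$. The function $S:=h^{-1}(g)$ is smooth on the open set $E':=g^{-1}(h((0,1)))$. This set has full measure, and $S$ is uniformly distributed.

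*Step 3 (Its volatility).* Take $\chi$ as in (A.1), with $\chi'$ compactly supported in $h((0,1))$. By Fatou's lemma, (A.1) passes from $g_n$ to $g$. Integrating its right-hand side by parts gives
$$\tfrac\nu2\langle\chi'(g)\Gamma(g)\rangle+\langle\kappa g\chi(g)\rangle\le\int_0^1w\chi'(h)(h')^2+\int_0^1kh\chi(h). \tag{A.9}$$
The proof of (A.2) applies to $g$. Hence $\langle f(S)\Gamma(S)\rangle\le\langle f(S)\mathcal I(S)^2\rangle$ for all non-negative $f\in C_c^\infty(0,1)$.

The functions $\chi'(g_n)\sqrt{\Gamma(g_n)}$ converge pointwise and are bounded in $L^2(\eta)$ by (A.1), so they converge in $L^1(\eta)$. Thus (A.4) with $\psi=\chi'$ also passes to the limit. It gives $\langle f(S)\sqrt{\Gamma(S)}\rangle\ge\langle f(S)\mathcal I(S)\rangle$ for the same class of $f$. Combining the two inequalities,
$$\big\langle f(S)\big(\sqrt{\Gamma(S)}-\mathcal I(S)\big)^2\big\rangle\le0 .$$
Therefore $\Gamma(S)=\mathcal I(S)^2$.

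*Step 4 (Its drift).* Now (A.9) forces equality in (A.2). Letting $\chi$ increase to an indicator shows that the conditional mean of $\kappa$ given $S$ is $k(S)$. By (C1), $\langle e^{-\kappa}\rangle\le\langle e^{-k(S)}\rangle$, so the strict Jensen inequality gives $\kappa=k(S)$.

The equations for $g$ and $h$ then yield
$$\nu h'(S)\,LS+w(S)h''(S)=\nu Lg=(wh')'(S).$$
So $\nu LS=w'(S)$, and hence $L(f\circ S)=\frac12(\mathcal I^2f')'\circ S$ for all $f\in C^2(0,1)$. Take $T:=F^{-1}\circ S$. ∎

### A.3 Necessity and sharpness

Let $\tilde Y$ be the diffusion with generator $L$, and let $\mathcal R_N\varphi(y):=\mathbb E^y\int_0^\infty e^{-Nt}\varphi(\tilde Y_t)\,dt$ for $N>0$. For bounded smooth $\varphi$, this is the unique bounded solution of $(N-L)f=\varphi$, and $\|\mathcal R_N\varphi\|_\infty\le\|\varphi\|_\infty/N$. If $\nabla\varphi$ has compact support, iteration gives, for every $i\ge1$ and uniformly on $E$,
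$$\mathcal R_N\varphi=\sum_{j<i}N^{-j-1}L^j\varphi+O(N^{-i-1}). \tag{A.10}$$

**Lemma A.2.** *If $f\in C^2(E)$ is bounded and one of $(Lf)^\pm$ is $\eta$-integrable, then $Lf$ is integrable and $\langle Lf\rangle=0$.*

*Proof.* Start $\tilde Y$ from $\eta$ and apply Dynkin's formula at time $1\wedge\tau_n$. The mean increment of $f$ tends to $0$ by bounded convergence. Monotone convergence applies to each of $(Lf)^\pm$. ∎

**Lemma A.3.** *Let $Q=A/m$ and $\kappa=N+\varepsilon\varphi$, with $N>0$ and $\varphi$ bounded and smooth. As $\varepsilon\to0$,*
$$\langle U_\alpha(l^*)\rangle=U_\alpha(N)+N^{-\alpha}\Big(\varepsilon\langle\varphi\rangle-\frac{\varepsilon^2}\nu\Lambda_\alpha(N)\Big)+O(\varepsilon^3),$$
*where $\Lambda_\alpha(N):=\langle\varphi\,\mathcal R_N\varphi\rangle-(1-\frac{\alpha\nu}2)N\langle(\mathcal R_N\varphi)^2\rangle$.*

*Proof.* For small $\varepsilon$ we have $l^*\ge\inf\kappa>0$. The bounded function $g:=(l^*)^{-1/\nu}$ solves $\nu Lg=\kappa g-g^{1-\nu}$.

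We first show that $l^*\le\kappa_+:=\sup\kappa$. Put $j:=\max(\nu,1)$, $\psi:=g^{\nu/j}$ and $\psi_0:=\kappa_+^{-1/j}$. Concavity of $x^{\nu/j}$ and convexity of $x^{1-j}$ give
$$L\psi\le(\kappa_+\psi-\psi^{1-j})/j\le\kappa_+(\psi-\psi_0).$$
So $e^{-\kappa_+t}(\psi(\tilde Y_t)-\psi_0)$ is a bounded supermartingale with limit $0$. Hence $\psi\ge\psi_0$, as claimed.

We may therefore write $g=N^{-1/\nu}(1+z)$ with $z=O(\varepsilon)$ uniformly. Then
$$\nu Lz=\varepsilon\varphi(1+z)+N\nu z+\tfrac12N\nu(1-\nu)z^2+O(\varepsilon^3).$$
With $f:=\mathcal R_N\varphi$, this implies $z=-\varepsilon f/\nu+O(\varepsilon^2)$. Also,
$$l^*-N=-N\nu z+\tfrac12N\nu(1+\nu)z^2+O(\varepsilon^3).$$
Add the two displays and use $\langle Lz\rangle=0$ from Lemma A.2. We obtain
$$\langle l^*-N\rangle=\varepsilon\langle\varphi\rangle-\frac{\varepsilon^2}\nu\big(\langle\varphi f\rangle-N\langle f^2\rangle\big)+O(\varepsilon^3).$$
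Since $(l^*-N)^2=\varepsilon^2N^2f^2+O(\varepsilon^3)$, Taylor's formula for $U_\alpha$ completes the proof. ∎

*Proof of Theorem 4.3(i).* One direction is Theorem 4.1. For the other, suppose that $\operatorname{Per}(B)<\mathcal I(\eta(B))$ for some smooth open $B\Subset E$. Choose a smooth $\xi$ with $B=\{\xi<0\}$, $\partial B=\{\xi=0\}$ and $\Gamma(\xi)=1$ on $\partial B$, such that $\{|\xi|\le t\}$ is compact for small $t$.

By the coarea formula, $H(t):=\eta(\xi<t)$ is smooth near $0$, with $H'(0)=\operatorname{Per}(B)>0$. So $S:=H(\xi)$ satisfies $\Gamma(S)<\mathcal I(S)^2$ on a layer $\{|\xi|<t_1\}$. Moreover, $\eta(S<s)=s$ for $s\in(H(-t_1),H(t_1))$.

Let $\chi$ be smooth, non-decreasing and non-constant, with $\chi'$ compactly supported in this interval. Put $\varphi:=\chi(S)$ and $\varphi^\sharp:=\chi(F)$. These functions are smooth and equally distributed, their gradients have compact support, and
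$$\langle\Gamma(\varphi)\rangle<\int_0^1(\chi')^2\mathcal I^2=\langle\Gamma^\sharp(\varphi^\sharp)\rangle^\sharp .$$
By (A.10) and Lemma A.2 applied to $\varphi^2$,
$$\Lambda_{2/\nu}(N)=\frac{\langle\varphi^2\rangle}N-\frac{\langle\Gamma(\varphi)\rangle}{2N^2}+O(N^{-3}),$$
and likewise in the benchmark. Thus $\Lambda_{2/\nu}(N)>\Lambda^\sharp_{2/\nu}(N)$ for some large $N$. Take $\kappa=N+\varepsilon\varphi$ and $\kappa^\sharp=N+\varepsilon\varphi^\sharp$. For small $\varepsilon>0$, Lemma A.3 gives $\langle U(l^*)\rangle<\langle U(l^\sharp)\rangle^\sharp$. ∎

*Proof of Theorem 4.3(ii).* Let $\eta$ be the standard normal density. Choose a non-zero smooth $\psi\ge0$ supported in $[2,3]$. Choose a smooth non-decreasing $\varphi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Consider two scalar markets with the same $\rho^2$, the same $\kappa=N+\varepsilon\varphi$ with $\varepsilon>0$, and generators
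$$L^\sharp f=\eta^{-1}(\eta f')',\qquad Lf=\eta^{-1}\big((1+\psi)\eta f'\big)'.$$
The first is a benchmark, and the second lies above it by Section 5.1.

Put $\Delta(N):=\langle\varphi\,\mathcal R^\sharp_N\varphi\rangle-\langle\varphi\,\mathcal R_N\varphi\rangle$. The operators agree near the support of $\varphi'$, so $L^j\varphi=(L^\sharp)^j\varphi$ for all $j$. By (A.10), $\Delta$ decays faster than every power of $N$.

On the other hand, $\Delta(1)>0$. To see this, let $f:=\mathcal R_1\varphi$. Lemma A.2 applied to $f^2$ gives $\langle\varphi f\rangle=\langle f^2+(1+\psi)(f')^2\rangle$. The Dirichlet principle gives $\langle\varphi\,\mathcal R_1^\sharp\varphi\rangle\ge\langle2\varphi f-f^2-(f')^2\rangle$. Hence $\Delta(1)\ge\langle\psi(f')^2\rangle$. If $f'$ vanished on an interval in $[2,3]$, the equation would give $f=\varphi=1$ there. But $f<1$ everywhere, because $\tilde Y$ spends positive time in $(-\infty,0)$.

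Both resolvents are symmetric in $L^2(\eta)$, and $\partial_N\mathcal R_N=-\mathcal R_N^2$. With $\beta:=1-\alpha\nu/2>0$, it follows that
$$\Lambda_\alpha^\sharp-\Lambda_\alpha=\Delta+\beta N\Delta'.$$
If this were non-negative for all $N$, then $N^{1/\beta}\Delta(N)$ would be non-decreasing. That contradicts the two properties of $\Delta$ just proved. So $\Lambda_\alpha(N)>\Lambda_\alpha^\sharp(N)$ for some $N$, and Lemma A.3 gives the claim for small $\varepsilon$. ∎

### A.4 Applications

*Proof of Corollary 4.1.* The first inequality follows from Theorem 4.1, and the second is Jensen's. For the third, note that $u$ is bounded above. For $0<\varepsilon<\min(1,1/\gamma)$,
$$Le^{\varepsilon u}=\varepsilon e^{\varepsilon u}\Big(p\kappa-p\,l^*-\tfrac12\nabla u^\top(Q-\varepsilon A)\nabla u\Big)$$
has integrable positive part, so its mean vanishes by Lemma A.2. Let $\varepsilon\to0$. Fatou's lemma and dominated convergence give $p\langle l^*\rangle+\frac12\langle\nabla u^\top Q\nabla u\rangle\le p\langle\kappa\rangle$. Finally, $Q\ge\frac1\gamma\Upsilon^\top\Sigma^{-1}\Upsilon$, so $\nabla u^\top Q\nabla u\ge\gamma(\pi^H)^\top\Sigma\pi^H$. ∎

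*Proof of Proposition 5.1.* (i) Consider an Ornstein-Uhlenbeck benchmark with $\inf\kappa^\sharp>0$. Write $g=g^\sharp$ and $q=2-\nu\in[1,2)$, and take norms under the standard Gaussian law. Lemma A.2 applied to $g^2$ gives
$$\nu K\|g'\|_2^2+\langle\kappa^\sharp g^2\rangle^\sharp=\|g\|_q^q .$$
Beckner's inequality [5] states that $\|g\|_2^2-\|g\|_q^2\le(2-q)\|g'\|_2^2$. Hölder's inequality gives $\langle(\kappa^\sharp+K)g^2\rangle^\sharp\ge M(\kappa^\sharp+K)\|g\|_q^2$. Together they yield
$$M(\kappa^\sharp+K)-K\le\|g\|_q^{-\nu}=M(l^\sharp).$$
One-sided mollification produces smooth non-decreasing functions $\kappa^\sharp\ge\inf\kappa$ that converge to $q_\kappa\circ\mathcal N$ from below. The market lies above each of these benchmarks. Theorem 4.1 and dominated convergence give the first bound. The second follows from the last two inequalities of Corollary 4.1.

(ii) Take $\kappa^\sharp(y)=\bar\kappa+\varsigma y$. Put $t:=\varsigma/(\nu K)$, $\lambda:=\bar\kappa-\varsigma^2/(\nu K)>0$, $\varepsilon:=\lambda t/(2\varsigma)$ and $\psi:=e^{-ty}+\varepsilon$. Then
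$$(-\nu L^\sharp+\kappa^\sharp)\psi=\lambda e^{-ty}+\varepsilon\kappa^\sharp\ge\tfrac\lambda2\psi ,$$
where for $y<0$ we use $e^{-ty}\ge t|y|$. As $\psi\ge\varepsilon$, the function $m\log(C_1\psi)$ is a supersolution for large $C_1$. So $g^\sharp\le C_1\psi$, and $G(g^\sharp)^+$ is integrable. This market is therefore a benchmark, and Theorem 4.1 applies. ∎

### A.5 Verification

*Proof of Proposition 3.1.* Lemma A.1 gives the smallest supersolution $u$ and shows that it is a smooth solution.

*Step 1 (Itô's formula).* For an admissible policy put $\Phi:=X^{1-\gamma}e^{u(Y)}$. The drift of $\Phi+\int\Theta(c,\Phi)\,dt$, divided by $\Phi$, is
$$\tfrac12\operatorname{tr}(AD^2u)+b\cdot\nabla u+\tfrac12\Gamma(u)+(1-\gamma)\Big[r+\pi^\top(\mu+\Upsilon\nabla u)-\tfrac\gamma2\pi^\top\Sigma\pi+\frac{l^{1-\delta}e^{-u/\theta}}{1-\delta}-l\Big].$$
The bracket is maximised at $(\pi^*,l^*)$, where the whole expression equals $\mathcal H(u)=0$. So the drift is non-positive if $\gamma<1$ and non-negative if $\gamma>1$.

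Mark the processes of the candidate policy by a star. Then $\Theta(c^*,\Phi^*)=\theta l^*\Phi^*$ and $d\Phi^*=\Phi^*(-\theta l^*dt+d\mathcal M)$. Here $\mathcal M$ is a local martingale with $d\langle\mathcal M,Y\rangle=(\tilde b-b+Q\nabla u)\,dt$.

*Step 2 (Use of minimality).* Let $\hat L:=L+Q\nabla u\cdot\nabla$. Let $\phi_n$ solve $\hat L\phi_n=\theta l^*\phi_n$ in $E_n$, with $\phi_n=1$ on $\partial E_n$. These functions decrease to a smooth solution $\phi$ on $E$, with $0\le\phi\le1$. We claim that $\phi=0$.

Take an integer $j\ge2/\theta$ and $\varepsilon\in(0,p]$ with $\varepsilon j\max(1,1/\gamma)\le j-1$. For $z:=\varepsilon\phi^j$,
$$\hat Lz=j\theta l^*z+\tfrac\varepsilon2j(j-1)\phi^{j-2}\Gamma(\phi)\ge p\,l^*(e^{z/p}-1)+\tfrac12\nabla z^\top Q\nabla z,$$
because $e^x-1\le2x$ on $[0,1]$. This inequality says that $\mathcal H(u-z)\le0$. By minimality of $u$, we get $z=0$.

*Step 3 (Transversality).* Up to $\tau_n$, the process $\Phi^*(1-\phi_n(Y))+\int\theta l^*\Phi^*dt$ is a martingale, since all coefficients are bounded on $E_n$. Also, $\mathbb E[\Phi^*_t;t<\tau_n]\le\Phi_0^*\exp(-\theta t\inf_{E_n}l^*)$. Letting $t\to\infty$ and then $n\to\infty$ gives $\Phi_0^*\le\mathbb E\int_0^\infty\theta l^*\Phi^*dt$.

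The process $\Phi^*+\int\theta l^*\Phi^*dt$ is a non-negative local martingale, hence a supermartingale. Therefore
$$\mathbb E[\Phi^*_{T_n}]\to0\quad\text{for all bounded stopping times }T_n\uparrow\infty. \tag{A.11}$$

*Step 4 (Comparison).* Let $\Phi\le C_1\Phi^*$ be positive and continuous. Suppose that $\Phi+\int\Theta(c',\Phi)\,dt$ is a local submartingale, where $(c')^{1-\delta}\le c^{1-\delta}$. We claim that $\Phi_0\le J_0^c$.

If not, let $\sigma:=\inf\{t:J^c_t\ge\Phi_t\}$. Before $\sigma$ we have $\Theta(c',\Phi)\le\Theta(c,J^c)$, and $J^c_\sigma\ge\Phi_\sigma$ on $\{\sigma<\infty\}$. For a bounded localising sequence $T_n$, inequality (3.1) gives
$$0<\Phi_0-J_0^c\le\mathbb E\big[(\Phi-J^c)_{\sigma\wedge T_n}\big]\le C_1\mathbb E[\Phi^*_{T_n}].$$
This contradicts (A.11).

*Step 5 (Optimality).* The process $\Phi^*$ satisfies (3.1) for $c^*$, so $J_0^{c^*}\le\Phi_0^*$. Step 4 gives equality.

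If $\gamma<1$, the process $\Phi$ of any policy satisfies (3.1) by Step 1. Hence $J_0^c\le\Phi_0^*$.

If $\gamma>1$, then $\delta>1$, and we use the perturbation of [17]. The wealth $X+\varepsilon X^*$ finances $c':=c+\varepsilon c^*$, and its process $\Phi$ is at most $\varepsilon^{1-\gamma}\Phi^*$. Steps 1 and 4 give $J_0^c\ge(1+\varepsilon)^{1-\gamma}\Phi_0^*$, and we let $\varepsilon\to0$.

In both cases $V_0^c\le\Phi_0^*/(1-\gamma)=V_0^{c^*}$. ∎
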